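# On the Capacity That Damping Adds to Implicit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which functions an implicit model can compute while the series behind its phantom gradient converges. Geng et al. conjectured that damping improves capacity, because it admits Jacobians of spectral radius above one. But *could a wider undamped model compute the same functions?* We answer this question for several single-layer modules. For almost every tanh equilibrium network, any tanh network of any width that computes exactly the same function inherits its Jacobian spectrum. It also inherits its phantom gradients with respect to the biases, up to a fixed linear map. If identity neurons are allowed, removing the damping costs a factor of exactly two in width in the worst case. For ReLU it costs nothing. For graph layers with a single propagation matrix and $C^1$ activations, the gap is unbounded even at fixed accuracy. We find the exact minimal width of a filtering task on $\nu$-regular graphs, and it drops to one once the damping factor is at most $1-1/\nu$.

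## 1 Introduction

An implicit model defines its hidden state as a fixed point of a module [2, 3, 4]. Its exact gradient involves $(I-J)^{-1}$, where $J$ is the Jacobian of the module. Geng et al. [1] replace this inverse with a truncated series in $B=(1-\lambda)I+\lambda J$, where $\lambda\in(0,1]$ is a damping factor, and call the result the *phantom gradient*. Their Theorem 2 proves that the series converges when $J$ is a contraction.

Their ImageNet model lies outside this hypothesis. Its spectral radius $\rho(J)$ usually exceeds one, while $\rho(B)$ stays near one. They conjecture that this wider range of Jacobians gives damped models better representational capacity [1, Appendix D.3].

Damping certainly admits more *weights*, as work on monotone and averaged iterations also shows [5, 6, 7]. The conjecture, however, concerns *functions*. To prove it, one must rule out every undamped model, including much wider ones with unrelated weights. We know of no earlier lower bound of this kind.

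This work proves such bounds. Our main tool is a rigidity theorem: the function computed by a generic tanh network determines eigenvalues that every tanh realization must have. The theorem holds even with one input and one output, and its proof rests on Ax's theorem from transcendence theory [8].

For single-layer modules, our results show that: 1) the conjecture holds for tanh, where each decrease of $\lambda$ adds functions that no increase in width can reproduce exactly; 2) the gain is exactly two in the worst case when identity neurons are available, and it vanishes for ReLU; and 3) for graph layers with one propagation matrix and $C^1$ activations, the gain at fixed accuracy is unbounded. We also give a well-posed three-neuron model whose phantom gradient diverges in every tanh realization and for every $\lambda$. This limits how far Theorem 2 of [1] can be extended.

## 2 Method

### 2.1 Inspection of Damped Stability

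Let $\Omega\subset\mathbb R^d$ be nonempty, open and connected. A *network* of width $m$ consists of the equations

$$
h=\sigma(u),\qquad u=Wh+Ux+b,\qquad y=Ch+Ex+c, \tag{1}
$$

together with a continuous solution $h:\Omega\to\mathbb R^m$ along which $I-J$ is invertible. Here

$$
D(x)=\operatorname{diag}\sigma'(u(x)),\qquad J(x)=D(x)W.
$$

Our Jacobians are the transposes of those in [1]. In a *tanh network*, every neuron uses tanh. In a *mixed network*, each neuron uses either tanh or the identity. In both cases $h$ is real analytic, by the implicit function theorem. For ReLU we set $\sigma'(0)=0$.

The Jacobian of $y$ with respect to $b$ is $A_\infty=C(I-J)^{-1}D$. Its $k$-step phantom version is

$$
A_{k,\lambda}=\lambda C\left(I+B+\dots+B^{k-1}\right)D,\qquad B=(1-\lambda)I+\lambda J. \tag{2}
$$

At an exact equilibrium, both the unrolled and the Neumann phantom gradient of a loss $\mathcal L$ with respect to $b$ equal $A_{k,\lambda}^\top\nabla_y\mathcal L$.

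We call a network *$\lambda$-stable* if $\rho(B(x))<1$ on $\Omega$. This is exactly the condition for the series $\sum_t B^t$ to converge. Equivalently, every eigenvalue $\mu$ of $J(x)$ satisfies

$$
\operatorname{Re}\frac1{1-\mu}>\frac\lambda2. \tag{3}
$$

The undamped case is $\lambda=1$.

### 2.2 Motivation

The spectrum of $J$ appears to belong to the parametrization rather than to the function. The linear equations $h=-2h+3x$ and $h=x$ define the same map, yet only the second is $1$-stable. One might hope that enough nonlinear neurons can always remove an unstable eigenvalue in a similar way. We show that tanh neurons generically cannot. All proofs are in Appendix A.

### 2.3 General Rigidity of the Phantom Gradient

A tanh network is *reduced* if the following two conditions hold.

- **(R1)** No nontrivial rational combination of its preactivations is constant on $\Omega$.
- **(R2)** For some $x\in\Omega$, $\ker C$ contains no nonzero $J(x)$-invariant subspace.

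These conditions exclude, for example, duplicated neurons and neurons that do not affect the output. Every tanh network with invertible $U$ and $C$ is reduced.

**Theorem 1.** *Let $\mathcal N_0$ be a reduced tanh network of width $n$. Let $\mathcal N$ be a mixed network of any width $m$, with $s$ identity neurons, that has the same output on $\Omega$. Mark the quantities of $\mathcal N_0$ with the index $0$.*

*(i) We have $m-s\ge n$. For all $x\in\Omega$ and $\mu\in\mathbb C$,*

$$
\dim\ker\bigl(J(x)-\mu I\bigr)\ \ge\ \dim\ker\bigl(J_0(x)-\mu I\bigr)-s. \tag{4}
$$

*(ii) If $s=0$, the characteristic polynomial of $J_0(x)$ divides that of $J(x)$ for every $x$. Moreover, there is a constant matrix $R\in\mathbb Q^{m\times n}$ such that, for all $x$, $k$ and $\lambda$,*

$$
A_{k,\lambda}(x)R=A^0_{k,\lambda}(x),\qquad A_\infty(x)R=A^0_\infty(x). \tag{5}
$$

*(iii) For any positive width and input and output dimensions, and for Lebesgue-almost every $(W,U,b,C)$, every tanh network with these weights is reduced.*

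**Remark 1.** The function of a reduced network therefore has a $\lambda$-stable tanh realization if and only if that network is itself $\lambda$-stable. In this sense, the admissible damping factors are a property of the function. By (5), the truncation error of any tanh realization is at least a fixed multiple of that of $\mathcal N_0$, at every depth $k$.

### 2.4 Instantiations for Dense Layers

We first bound the gain from above, using elementary constructions.

**Theorem 2.** *Let $\mathcal N_0$ be a $\lambda$-stable network of width $n$.*

*(i) If it uses ReLU, a $1$-stable ReLU network of width $n$ has the same output.*

*(ii) If its activation is $C^1$ and satisfies $\sigma(t)-\sigma(-t)=t$, as softplus, GELU and SiLU do, then a $1$-stable network of width $2n$ with that activation has the same output.*

*(iii) If it uses tanh, a $1$-stable network with $n$ tanh and $n$ identity neurons has the same output.*

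*(iv) Suppose it uses tanh, and let $\Omega'$ be a connected open set with compact closure in $\Omega$. As $\varepsilon\to0$, its output is approximated on $\Omega'$ within $\varepsilon$ by tanh networks of width $2n$ with weights $O(\varepsilon^{-1/2})$ and with $\rho(J)$ bounded by a constant below one.*

Part (iii) is optimal in both neuron counts, even when $\lambda$ is increased only slightly.

**Theorem 3.** *Let $0<\lambda<\lambda'\le1$ and $n\ge1$. There is a function $f:\mathbb R\to\mathbb R$ computed by a $\lambda$-stable tanh network of width $n$ with the following property. Every $\lambda'$-stable mixed network that computes $f$ on an interval around $0$ has at least $n$ tanh neurons and at least $n$ identity neurons. In particular, no $\lambda'$-stable tanh network of any width computes $f$ there.*

**Remark 2.** Take $\lambda'=1$. No undamped stable module that is a plain composition of tanh layers computes $f$ near $0$, whatever its depth. Nor does any mixed network with $\|J\|_2<1$, however many identity neurons it has. Thus the contraction hypothesis of [1] excludes $f$ from all mixed networks.

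### 2.5 Approximation Theory

The weights in Theorem 2(iv) grow polynomially in $1/\varepsilon$. At any fixed width, some polynomial cost is unavoidable.

**Theorem 4.** *Let $\mathcal N_0$ be a reduced tanh network. Suppose that, for some $x_0\in\Omega$, $J_0(x_0)$ has an eigenvalue $\mu$ of geometric multiplicity $g$ with $|1-\lambda+\lambda\mu|\ge1$. For every $m$ there are $c_*,\kappa>0$ such that the following holds for all $K\ge2$. If a mixed network has width at most $m$, has fewer than $g$ identity neurons, and satisfies*

$$
\|W\|,\|U\|,\|C\|,\|E\|\le K,\qquad \sup_\Omega\rho(B)\le1-1/K,
$$

*then $\sup_\Omega\|y-y_0\|\ge c_*K^{-\kappa}$.*

The constructions of Theorem 2 let a neuron read its own previous value. An implicit graph layer [4] has no such separate connection, and this permits a lower bound with no restriction on the size of the weights.

Fix $\nu\ge2$. For a finite $\nu$-regular graph, not necessarily connected, let $P=(I+\mathrm{Adj})/(\nu+1)$ be the usual propagation matrix with self-loops. A *graph network* of width $n$ maps a scalar node signal $x$ to $y$ by

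$$
h_v=\sigma\Bigl(W\sum_{v'}P_{vv'}h_{v'}+p\,x_v+p'(Px)_v+b\Bigr),\qquad y_v=Ch_v+Ex_v+c. \tag{6}
$$

Here $h_v,p,p',b\in\mathbb R^n$, and the weights are shared by all graphs. We call it $\lambda$-stable if, on every $\nu$-regular graph and for every $\|x\|_2\le1$, the equilibrium exists, is unique, and satisfies $\rho(B)<1$.

The spectrum of $P$ lies in $[-\beta,1]$, where $\beta=(\nu-1)/(\nu+1)$. Let $\Pi$ be the orthogonal projection onto the eigenspace of $-\beta$. This space is spanned by the $\pm1$ colourings of the bipartite components. For $\delta\in(0,1)$, put $a_\delta=-\beta+\delta(1+\beta)$.

A graph network *solves the $(\delta,\varepsilon)$ task* if, on every $\nu$-regular graph,

$$
\|y(x)-\Pi x\|_2\le\varepsilon
$$

whenever $\|x\|_2\le1$ and $x$ has no spectral component in the transition band $(-\beta,a_\delta)$.

**Theorem 5.** *Let $0<\varepsilon<1/2$. Among $\lambda$-stable graph networks with arbitrary coordinatewise $C^1$ activations, the minimal width that solves the $(\delta,\varepsilon)$ task is*

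$$
n^*=\begin{cases}1,&\lambda\le1-1/\nu,\\[6pt]
1+\left\lfloor\dfrac{\operatorname{arcosh}(1/\varepsilon-1)}{2\operatorname{artanh}\sqrt{\delta/\xi}}\right\rfloor,&\lambda>1-1/\nu,\end{cases}
\qquad \xi=\delta+(1-\delta)\frac{\nu\lambda-\nu+1}{\nu+1}. \tag{7}
$$

*This width is attained with identity activations and also with tanh.*

**Remark 3.** For fixed $\nu$, $\varepsilon$ and $\lambda>1-1/\nu$, the width is $\Theta(\delta^{-1/2})$ as $\delta\to0$. The value $\lambda=1/2$, used often in [1], is the largest that gives width one for all $\nu$, $\delta$ and $\varepsilon$.

## 3 Examples

We use the theorems to answer two questions. (1) Does every well-posed tanh model have a tanh realization on which some phantom gradient converges? (2) How large is the gap for graph layers?

**A function beyond every damping factor.** Let $S$ be the cyclic shift on $\mathbb R^3$, and consider

$$
h=\tanh(-3Sh+x),\qquad y=h.
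$$

The equilibrium exists and is unique for every $x$, because $h_1$ is a fixed point of a composition of three bounded decreasing maps. Also $\det(I-J)=1+27\det D>0$. Implicit differentiation therefore applies everywhere, and the network is reduced.

At $x=0$, the Jacobian has the eigenvalue $\mu=3e^{i\pi/3}$. It satisfies $|1-\mu|=\sqrt7$ and $|1-\lambda+\lambda\mu|\ge1+\lambda/2$. Since $A^0_{k,\lambda}(0)=(I-B_0^k)(I-J_0)^{-1}$, equation (5) shows that every tanh network computing this function near $0$ has

$$
\|A_{k,\lambda}(0)\|\ \ge\ \frac{(1+\lambda/2)^k-1}{\sqrt7\,\|R\|}\qquad\text{for all }k\text{ and }\lambda.
$$

So the answer to (1) is no.

**Widths on 4-regular graphs.** Table 1 evaluates (7) for $\nu=4$ and $\varepsilon=0.01$.

| $\delta$ | $\lambda=1$ | $\lambda=0.9$ | $\lambda=0.8$ | $\lambda\le0.75$ |
|---|---|---|---|---|
| $10^{-2}$ | 12 | 10 | 6 | 1 |
| $10^{-4}$ | 119 | 92 | 53 | 1 |
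| $10^{-6}$ | 1183 | 916 | 529 | 1 |

*Table 1: Minimal width of a $\lambda$-stable graph network.*

## 4 Related Work

**Implicit Models.** Well-posedness conditions on the weights were given in [3, 4]. Monotone operators and averaged iterations enlarge the admissible set of weights [5, 6], also for graph models [7]. Theorem 2(i) is the forward–backward step of Winston and Kolter [5], read as a change of weights. Bai et al. [9] penalize the Jacobian during training, and Pethick [10] reports experiments in which a tight spectral constraint prevents a model from using added width. Our results show when a constraint on the spectrum restricts the function at every width.

**Truncated Differentiation.** Fung et al. [11] and Bolte et al. [12] analyze one-step gradients under contraction assumptions. Dandapanthula and Ramdas [13] give a model in which two Neumann terms fail to learn while two damped terms succeed. These results concern a given parametrization. Equation (5) applies to all tanh parametrizations of a function at once.

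**Identifiability.** Under suitable nondegeneracy conditions, the function determines the weights of shallow [14] and deep [15, 16] feedforward tanh networks, up to symmetries. For recurrent networks, Albertini and Sontag [17] identify the weights from responses to time-varying inputs. An implicit model exposes only its static equilibrium map, and Theorem 1 recovers dynamical information from that map alone. Our use of derivations follows Ax [8] and Kirby [18].

**Rational Graph Filters.** It is known that stable linear graph recursions realize rational filters with constrained poles [19]. The extremal inequality in Appendix A.5 is the classical Chebyshev–Markov inequality for prescribed poles [20], and we include its short proof. Theorem 5 adds the reduction from nonlinear networks, the optimization over all poles that damping permits, and the resulting exact width.

## 5 Limitation and Future Work

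Our results concern representation. They do not show that training finds the separating models, and the width-one graph network converges slowly when $\delta$ is small. They also do not cover the residual modules with normalization that [1] trains on ImageNet.

Theorems 1 and 3 concern exact representation, and the constants in Theorem 4 are not explicit. For dense tanh networks with unbounded weights, we do not determine whether the factor two is needed for approximation. The lower bound in Theorem 5 linearizes at the zero signal, so it does not cover ReLU networks that sit at a kink there.

## 6 Conclusion

We have examined the capacity conjecture of Geng et al. for single-layer modules. In exact representation, it fails for ReLU and holds for tanh, where the function generically fixes the admissible damping factors. With identity neurons, the worst-case gain is exactly two. For graph layers of the form (6) with $C^1$ activations, the gain at fixed accuracy is unbounded.

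## A Proof of Theorems

### A.1 Proof of Theorem 1

We use the following result.

**Ax's theorem** [8, Theorem 3]. *Let $\mathcal M$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_d$ and common field of constants $\mathcal C$. Let $v_1,\dots,v_r,z_1,\dots,z_r$ be nonzero elements with $\partial_iz_j=z_j\partial_iv_j$ for all $i,j$. If the $v_j$ are $\mathbb Q$-linearly independent modulo $\mathcal C$, then*

$$
\operatorname{trdeg}_{\mathcal C}\mathcal C(v,z)\ge r+\operatorname{rank}(\partial_iv_j).
$$

**Preparations.** Consider a mixed network of width $m$ with $s$ identity neurons. A *relation* is a vector $q\in\mathbb Q^m$, supported on the tanh neurons, for which $q^\top u$ is constant. Let $\Lambda^+\subset\mathbb R^m$ be the orthogonal complement of the relations. Let $\Lambda$ consist of the vectors in $\Lambda^+$ that vanish on the identity neurons.

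Both spaces have rational bases. The number $r=\dim\Lambda$ is the $\mathbb Q$-rank of the tanh preactivations modulo constants, and $\dim\Lambda^+=r+s$.

The next lemma describes the first-order response of the equilibrium to a shift of the biases along $\Lambda$.

**Lemma 1.** *For $\ell\in\Lambda$ and $x\in\Omega$, the vector $a=(I-J(x))^{-1}D(x)\ell$ satisfies:*

*(a) $a\in D(x)\Lambda^+$;*

*(b) $v^\top a=0$ for every constant vector $v$ such that $v^\top h$ is an affine function of the input.*

*Proof.* We may assume $r\ge1$. Let $\mathcal M$ be the fraction field of the real-analytic functions on $\Omega$, with the partial derivatives as derivations. Its field of constants is $\mathbb R$. The subfield $F=\mathbb R(x,h)$ contains every $u_j$. For each tanh neuron, it also contains

$$
z_j=e^{2u_j}=\frac{1+h_j}{1-h_j}.
$$

Choose $r$ tanh preactivations that are $\mathbb Q$-independent modulo constants, and let $r'$ be the rank of their gradients over $\mathcal M$. By Ax's theorem, these $u_j$ and their $z_j$ generate a field $F_1$ of transcendence degree at least $r+r'$.

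Complete their gradients to a spanning set of $\mathcal M^d$ with the gradients of $d-r'$ input coordinates. If an element is algebraic over a subfield, differentiating its minimal polynomial puts its gradient in the span of that subfield's gradients. The chosen coordinates are therefore algebraically independent over $F_1$. Hence $\operatorname{trdeg}_{\mathbb R}F\ge r+d$, that is,

$$
\operatorname{trdeg}_{\mathbb R(x)}F\ge r.
$$

Let $\mathcal D$ be the $F$-vector space of derivations $F\to F$ that vanish on $\mathbb R(x)$. Its dimension equals this transcendence degree. For $\vartheta\in\mathcal D$ we have $\vartheta u=W\vartheta h$. Define

$$
\omega(\vartheta)=D^{-1}\vartheta h-\vartheta u=D^{-1}(I-J)\vartheta h.
$$

The map $\omega$ is $F$-linear. It is injective, because $h$ generates $F$ over $\mathbb R(x)$ and $I-J$ is invertible. Its coordinates at identity neurons vanish.

For an integer relation $q$, both $q^\top u$ and $Z=\prod_jz_j^{q_j}$ are real constants. Since $\vartheta z_j/z_j=2\vartheta h_j/(1-h_j^2)$, we obtain

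$$
q^\top\vartheta u=0,\qquad q^\top D^{-1}\vartheta h=\frac{\vartheta Z}{2Z}=0. \tag{8}
$$

Thus $\omega$ maps $\mathcal D$ into the $F$-span of $\Lambda$. That span has dimension $r\le\dim\mathcal D$, so $\omega$ maps onto it.

Given $\ell\in\Lambda$, choose $\vartheta$ with $\omega(\vartheta)=\ell$. Then $\vartheta h=(I-J)^{-1}D\ell$. The second identity in (8) gives (a), and $\vartheta(v^\top h)=0$ gives (b). These are identities between functions analytic on all of $\Omega$, so they hold at every $x$. ∎

**The joint network.** Place $\mathcal N_0$ and $\mathcal N$ side by side, and write

$$
\hat J=J_0\oplus J,\qquad \hat D=D_0\oplus D,\qquad \hat C=[\,C_0,\ -C\,].
$$

From now on, $\Lambda$, $\Lambda^+$ and $r$ refer to this joint network. Let $\pi_0,\pi_1$ be the projections onto its two blocks. At each $x$, define

$$
T=(I-\hat J)^{-1}\hat D\Lambda,\qquad S=\hat D\Lambda^+.
$$

These spaces have dimensions $r$ and $r+s$. The outputs agree, so $C_0h_0-Ch$ is affine in $x$. Lemma 1 gives

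$$
T\subset S,\qquad \hat CT=0,\qquad \hat JT\subset T+\hat D\Lambda\subset S. \tag{9}
$$

*The projection $\pi_0$ maps $\Lambda$ onto $\mathbb R^n$.* Otherwise some nonzero rational $q$ is orthogonal to $\pi_0\Lambda$. Then $(q,0)$ is orthogonal to $\Lambda^+$, so it lies in the span of the relations. This contradicts (R1).

*The projection $\pi_1$ is injective on $\Lambda^+$.* Let $\Lambda_0=\{\ell:(\ell,0)\in\Lambda^+\}$. Each such $(\ell,0)$ lies in $\Lambda$, because $\mathcal N_0$ has no identity neurons. At the point given by (R2), put $V=D_0\Lambda_0$.

Lemma 1(a) gives $(I-J_0)^{-1}V\subset V$, and equality holds by dimension. So $V$ is $J_0$-invariant. Lemma 1(b) then gives $C_0V=0$. By (R2), $V=0$, and hence $\Lambda_0=0$.

Since $\hat D$ is diagonal and invertible, at every $x$ the map $\pi_0$ is surjective on $S$ and the map $\pi_1$ is injective on $S$.

**Part (i).** The map $\pi_1$ embeds $\Lambda$ into the tanh coordinates of $\mathcal N$. Hence $n\le r\le m-s$.

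Fix $x$ and $\mu$, complexify all spaces, and let $g=\dim\ker(J_0-\mu I)$. By (9), $\hat J-\mu I$ maps $T$ into

$$
\{v\in S:\ \pi_0v\in\operatorname{im}(J_0-\mu I)\}.
$$

This space has dimension $r+s-g$. The kernel of $\hat J-\mu I$ on $T$ therefore has dimension at least $g-s$. The map $\pi_1$ embeds this kernel into $\ker(J-\mu I)$, which proves (4).

**Part (ii).** If $s=0$, then (9) shows that $T=S=\hat D\Lambda$ and that this space is $\hat J$-invariant. Through $\pi_0$, the matrix $J_0$ is a quotient of $\hat J|_T$. Through $\pi_1$, the map $\hat J|_T$ is isomorphic to a restriction of $J$. This gives the divisibility.

Choose a rational matrix $R$ with $(e_i,Re_i)\in\Lambda$ for all $i$. The space $\hat D\Lambda$ is invariant and is annihilated by $\hat C$. Therefore

$$
C_0J_0^tD_0=CJ^tDR\qquad\text{for all }t\ge0.
$$

This gives the first identity in (5). The space is also invariant under $(I-\hat J)^{-1}$, which gives the second.

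**Part (iii).** Fix $x_0\in\mathbb Q^d$. Use $(W,U,C,u)$ as parameters, where $u$ is the preactivation at $x_0$, and restrict to the set where $I-WD$ is invertible.

If (R1) fails, differentiation at $x_0$ gives $q^\top(I-WD)^{-1}U=0$ for some nonzero rational $q$. For fixed $(W,u)$, this confines $U$ to a countable union of proper subspaces.

If (R2) fails, the matrix with block rows $C,CJ,\dots,CJ^{n-1}$ has rank below $n$ at $x_0$. For fixed $u$, this is a proper algebraic condition on $(W,C)$.

The exceptional parameters thus form a null set. The smooth map that replaces $u$ by $b=u-W\tanh u-Ux_0$ acts between spaces of equal dimension, so it sends this set to a null set. Every $\Omega$ contains a rational point, and a countable union finishes the proof. ∎

### A.2 Proof of Theorem 2

We use the fact that $XY$ and $YX$ have the same nonzero eigenvalues.

**(i)** Replace $(W,U,b)$ by $((1-\lambda)I+\lambda W,\ \lambda U,\ \lambda b)$. At the old equilibrium, the new preactivation is $(1-\lambda)h+\lambda u$. It equals $u$ where $u>0$, and $\lambda u$ elsewhere. So the equilibrium and its active set $\mathcal A$ are unchanged. Every nonzero eigenvalue of the new Jacobian is an eigenvalue of $(1-\lambda)I+\lambda W_{\mathcal A\mathcal A}$. This is a diagonal block of the block-triangular matrix $B$.

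**(ii)** Use the neurons $h^\pm=\sigma(\pm v)$, where

$$
v=(1-\lambda)(h^+-h^-)+\lambda(Wh^++Ux+b).
$$

Then $h^\pm=\sigma(\pm u)$ is an equilibrium. Since $\sigma'(t)+\sigma'(-t)=1$, the Jacobian there is

$$
\begin{pmatrix}D\\D-I\end{pmatrix}\begin{pmatrix}(1-\lambda)I+\lambda W&-(1-\lambda)I\end{pmatrix}.
$$

The reversed product is $(1-\lambda)I+\lambda WD$, which has the same spectrum as $B$.

**(iii)** Use

$$
h=\tanh(Wv+Ux+b),\qquad z=v,\qquad\text{where } v=\lambda h+(1-\lambda)z.
$$

The old equilibrium, with $z=h$, solves this system. The Jacobian is

$$
\begin{pmatrix}J\\I\end{pmatrix}\begin{pmatrix}\lambda I&(1-\lambda)I\end{pmatrix},
$$

and the reversed product is $B$.

**(iv)** In (iii), replace $z=v$ by $z=\tau^{-1}\tanh(\tau v)$. On bounded sets, this changes the module and its first two derivatives by $O(\tau^2)$. By the implicit function theorem and compactness, there is a continuous solution on $\overline{\Omega'}$ within $O(\tau^2)$ of the old one. For small $\tau$, its spectral radius stays below a constant less than one. In the variables $(h,\tau z)$, this is a tanh network with weights $O(1/\tau)$. Take $\tau$ to be a small multiple of $\sqrt\varepsilon$. ∎

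### A.3 Proof of Theorem 3

Choose $w$ with $2/\lambda'-1<w<2/\lambda-1$, and choose rationally independent $\alpha_1,\dots,\alpha_n>0$. Define

$$
h_i=\tanh(-wh_i+\alpha_ix),\qquad f(x)=\sum_ih_i.
$$

Then $h_i=\phi(\alpha_ix)$, where $\phi$ is the inverse of the odd increasing function $h\mapsto\operatorname{artanh}h+wh$. The eigenvalues of $J_0=-wD_0$ lie in $[-w,0)$, so the network is $\lambda$-stable.

Condition (R1) holds because $u_i'(0)=\alpha_i/(1+w)$. For $x\ne0$, the diagonal entries of $J_0$ are distinct, and every entry of $C$ is nonzero. This gives (R2) on every interval around $0$.

Now $J_0(0)=-wI$, and $\mu=-w$ violates (3) for $\lambda'$. A $\lambda'$-stable realization cannot have this eigenvalue, so (4) forces $s\ge n$. Theorem 1(i) also gives at least $n$ tanh neurons. ∎

*Proof of Remark 2.* A module composed of $L$ tanh layers has the same equilibria as a single layer with block-cyclic weights. The Jacobian $J$ of that layer satisfies $\rho(J)^L=\rho(J_{\rm module})$. So Theorem 3 applies.

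Next, suppose a mixed network has $\|J\|_2<1$. Index its tanh and identity blocks by $1$ and $2$. Then $J_{22}=W_{22}$ is constant and $I-J_{22}$ is invertible. Eliminating the identity neurons gives a tanh network with the same output and with Jacobian

$$
\tilde J=J_{11}+J_{12}(I-J_{22})^{-1}J_{21}.
$$

For $v\ne0$, let $z=(I-J_{22})^{-1}J_{21}v$. Then $J(v,z)=(\tilde Jv,z)$, which implies $\|\tilde Jv\|<\|v\|$. The tanh network is therefore $1$-stable, and Theorem 3 applies again. ∎

### A.4 Proof of Theorem 4

There are finitely many choices of width and neuron types, so fix one, and call its width $m$. Let $\mathbf p=(W,U,C,E,\eta)$, where $\eta$ lists the values of the tanh neurons. The matrix $D$ is a polynomial in $\eta$, and

$$
\partial h/\partial x=(I-DW)^{-1}DU. \tag{10}
$$

By induction, each derivative $\partial^\alpha y(x)$ with $|\alpha|\ge1$ equals $Y_\alpha(\mathbf p(x))$ for a fixed element $Y_\alpha$ of the ring $\mathbb R[\mathbf p,1/\det(I-DW)]$. This ring is Noetherian. Hence there is an $N\ge1$ such that the elements $Y_\alpha-\partial^\alpha y_0(x_0)$ with $1\le|\alpha|\le N$ generate the same ideal as those of all positive orders.

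Let $\mathcal P_K$ be the set of $\mathbf p$ such that the four matrices have norm at most $K$, the entries of $\eta$ lie in $[-1,1]$, and $\rho(B)\le1-1/K$. This set is compact, is nonempty for large $K$, and depends semialgebraically on $K$. On it, $|\det(I-DW)|\ge K^{-m}$. When it is nonempty, define

$$
\Delta(K)=\min_{\mathbf p\in\mathcal P_K}\ \max_{1\le|\alpha|\le N}\|Y_\alpha(\mathbf p)-\partial^\alpha y_0(x_0)\|.
$$

**Positivity.** Suppose that some $\mathbf p$ attains the value $0$. Then $Y_\alpha(\mathbf p)=\partial^\alpha y_0(x_0)$ for all $|\alpha|\ge1$.

Delete the neurons with $\eta_j=\pm1$. Their rows in $DW$ vanish, so deletion removes only zero eigenvalues. Choose biases so that the remaining tanh neurons take the values $\eta_j$ at $x_0$ and the identity neurons take the value $0$. The implicit function theorem gives a $\lambda$-stable network on a small ball around $x_0$.

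Padded with the deleted constants, its state solves (10). Its output derivatives at $x_0$ are therefore the $Y_\alpha(\mathbf p)$. After adjusting the output bias, analyticity shows that its output equals $y_0$ on the ball.

The network $\mathcal N_0$ remains reduced on that ball. Indeed, (R1) persists by analyticity, and (R2) is the nonvanishing of an analytic minor. By (4), the new network has the eigenvalue $\mu$ at $x_0$. This contradicts its stability, so $\Delta(K)>0$.

**The polynomial bound.** The function $\Delta$ is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [21, §2.6]. Applying this to $1/\Delta$ gives $\Delta(K)\ge c_1K^{-\kappa_1}$.

For a network as in the theorem, $\mathbf p(x)\in\mathcal P_K$ at every $x$. On a fixed closed ball in $\Omega$ around $x_0$, of radius $t_0\le1$, the derivatives of $y-y_0$ of order $N+1$ are therefore polynomially bounded in $K$. Taylor's theorem and the equivalence of norms on polynomials of degree at most $N$ give

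$$
\sup_{\|x-x_0\|\le t}\|y-y_0\|\ \ge\ c_2t^N\Delta(K)-c_3K^{\kappa_2}t^{N+1}\qquad(0<t\le t_0).
$$

Choose $t=\min\{t_0,\ c_2\Delta(K)/(2c_3K^{\kappa_2})\}$ to conclude. ∎

### A.5 Proof of Theorem 5

**Reduction to a rational function.** Suppose a $\lambda$-stable graph network of width $n$ solves the task. On the complete graph $K_{\nu+1}$, uniqueness and symmetry force the equilibrium at $x=0$ to be constant across nodes. The same constant is then the equilibrium at $x=0$ on every $\nu$-regular graph.

The Jacobian there is $P\otimes DW$, with $D$ independent of the graph. Since $P$ has the eigenvalue $1$, the eigenvalues $w_1,\dots,w_n$ of $DW$ satisfy (3). By the implicit function theorem, the derivative of $y$ at $0$ is $\psi(P)$, where

$$
\psi(a)=C(I-aDW)^{-1}D(p+ap')+E=\frac{Q(a)}{\prod_j(1-w_ja)}
$$

and $Q$ is a real polynomial of degree at most $n$.

Take $N$ disjoint copies of a graph, each carrying $x/\sqrt N$ for an admissible signal $x$. The task gives

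$$
\bigl\|\sqrt N\,y(x/\sqrt N)-\Pi x\bigr\|\le\varepsilon.
$$

Letting $N\to\infty$ shows that $y(0)=0$ and $\|\psi(P)x-\Pi x\|\le\varepsilon$.

The adjacency eigenvalues of $\nu$-regular graphs are dense in $[-\nu,\nu]$. For even $\nu$, Cartesian products of $\nu/2$ cycles of length $M$ have the eigenvalues $\nu\cos(2\pi j/M)$. For odd $\nu$, products of $(\nu-1)/2$ such cycles with $K_2$ have the eigenvalues $(\nu-1)\cos(2\pi j/M)\pm1$. Bipartite graphs supply $-\nu$. Taking $x$ to be an eigenvector, we obtain

$$
|\psi|\le\varepsilon\ \text{ on }[a_\delta,1],\qquad \psi(-\beta)\ge1-\varepsilon. \tag{11}
$$

In particular, $\psi$ is not constant, so $n\ge1$.

**The lower bound.** Let $\lambda>1-1/\nu$, so that $\xi>\delta$. Substitute $\zeta=(a-a_\delta)/(a-1)$. This sends $[a_\delta,1)$ to $(-\infty,0]$ and sends $-\beta$ to $\delta$. The function $\psi$ becomes

$$
\tilde\psi(\zeta)=\frac{\tilde Q(\zeta)}{\prod_j(\zeta_j-\zeta)},\qquad \deg\tilde Q\le n,\qquad \zeta_j=a_\delta+\frac{1-a_\delta}{1-w_j}.
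$$

By (3),

$$
\operatorname{Re}\zeta_j>a_\delta+(1-a_\delta)\lambda/2=\xi.
$$

Let $z_j$ be the square root of $\zeta_j$ with positive real part. The $z_j$ are closed under conjugation. Define

$$
G(z)=\prod_j\frac{z_j+z}{z_j-z},\qquad H(z^2)=\frac{G(z)+G(-z)}2.
$$

Then $H$ is a real rational function with the same denominator as $\tilde\psi$ and a numerator of degree at most $n$.

As $t$ runs from $0$ to $\infty$, $G(it)$ has modulus one, and its argument runs continuously from $0$ to $n\pi$. Hence $|H|\le1$ on $(-\infty,0]$. Moreover, $H$ takes the values $1,-1,1,\dots$ at $n+1$ ordered points of $[-\infty,0]$, the last as a limit.

Every real $z_j$ exceeds $\sqrt\delta$, and the others come in conjugate pairs, so $G(\sqrt\delta)>0$. Since $\operatorname{Re}z_j>0$ and $|z_j|>\sqrt\xi$,

$$
1<G(\sqrt\delta)<\left(\frac{\sqrt\xi+\sqrt\delta}{\sqrt\xi-\sqrt\delta}\right)^n. \tag{12}
$$

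We claim that $\tilde\psi(\delta)\le\varepsilon H(\delta)$. Otherwise, put $\gamma=H(\delta)/\tilde\psi(\delta)$, so that $|\gamma\tilde\psi|\le\gamma\varepsilon<1$ on $(-\infty,0]$. Then $H-\gamma\tilde\psi$ changes sign at least $n$ times there and also vanishes at $\delta$. This gives $n+1$ zeros of a nonzero polynomial of degree at most $n$, which is impossible.

Combining the claim with (11) and (12) gives

$$
\frac1\varepsilon-1<\cosh\Bigl(2n\operatorname{artanh}\sqrt{\delta/\xi}\Bigr). \tag{13}
$$

This is equivalent to $n\ge n^*$.

**The construction with identity activations.** For any $w$ with $\max\{1-2/\lambda,\,-1/\beta\}<w<0$, define channels

$$
g_1=wPg_1+x,\qquad g_j=wPg_j+Pg_{j-1}\quad(2\le j\le n). \tag{14}
$$

The Jacobian is block triangular, with eigenvalues in $[w,|w|\beta]\subset(1-2/\lambda,1)$. So the network is $\lambda$-stable. Channel $j$ realizes the filter $a^{j-1}/(1-wa)^j$. Together with the constants, these filters span all $Q(a)/(1-wa)^n$ with $\deg Q\le n$.

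If $\lambda\le1-1/\nu$, then $1-2/\lambda\le-1/\beta$. Take $n=1$ and $\psi(a)=(1+w\beta)/(1-wa)$. This equals one at $-\beta$, and it tends to zero uniformly on $[a_\delta,1]$ as $w\downarrow-1/\beta$.

If $\lambda>1-1/\nu$, take $n=n^*$ and set all $w_j=w$, slightly above $1-2/\lambda$. As $w\downarrow1-2/\lambda$, the value $H(\delta)$ tends to the right side of (13). So we can arrange that $H(\delta)>1/\varepsilon-1$. The filter $\tilde\psi=H/(1+H(\delta))$ then has error at most $1/(1+H(\delta))$ at $-\beta$ and on $[a_\delta,1]$.

In both cases the error is bounded by a constant strictly below $\varepsilon$.

**The construction with tanh.** Replace each equation $g=wPg+z$ in (14) by

$$
g=\tau^{-1}\tanh\bigl(\tau(wPg+z)\bigr).
$$

In the variables $\tau g_j$, this is a tanh graph network. A solution exists by Brouwer's theorem, and it satisfies $\tau^{-1}\operatorname{artanh}(\tau g)-wPg=z$. The left side is strongly monotone with modulus $1-|w|\beta>0$. Hence the solution is unique, and $\|g\|\le\|z\|/(1-|w|\beta)$.

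The bound $|\tanh t-t|\le|t|^3/3$ gives

$$
\bigl\|g-(I-wP)^{-1}z\bigr\|\le\frac{\tau^2\|wPg+z\|^3}{3(1-|w|\beta)}.
$$

By induction over the channels, the output differs from the linear one by $O(\tau^2)$, uniformly over graphs and over $\|x\|\le1$. For small $\tau$, the network therefore solves the task.

Finally, the diagonal blocks $wD_jP$ of its Jacobian are similar to $wD_j^{1/2}PD_j^{1/2}$, where $0\prec D_j\preceq I$. Their eigenvalues lie in $[w,|w|\beta]$, so the network is $\lambda$-stable. ∎
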